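# Nonparametric Maximum Likelihood for Mixture of Regression without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mixture of linear regression model, Jiang and Guntuboyina showed that the nonparametric maximum likelihood estimator (NPMLE) has squared Hellinger risk $O((\log n)^{p+1}/n)$. They assume bounded covariates, a compactly supported mixing distribution, and maximization over a known ball. We remove all three assumptions. Our finite-sample bound holds for the unconstrained NPMLE, every mixing distribution, and every fixed or random design. For sub-Gaussian signals it gives $(\log n)^{p+1}/n$ under an arbitrary design and the minimax rate $(\log n)^p/n$ under a bounded, well-conditioned one. For signals with a weak $q$-th moment and $p\ge2$, the rate under the latter designs is $n^{-(p+q-1)/(2p+q-1)}$ if $q>1$ and $(\log n/n)^{q/(q+1)}$ if $q<1$. An arbitrary design replaces $n$ by $n/\log n$. These polynomial rates are minimax optimal, logarithmic factors included.

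**Keywords:** adaptation, heavy tails, Hellinger distance, minimax rate, mixture of regression, nonparametric maximum likelihood estimator (NPMLE), random coefficient regression.

## 1 Introduction

Let $Y$ be a real response and $X$ a regressor in $\mathbb R^p$. In the mixture of linear regression model, each observation has its own coefficient vector, drawn from an unknown probability measure $G^*$ on $\mathbb R^p$. Write $\phi$ for the standard normal density and $\sigma>0$ for the noise level, which we take as known. Then $Y$ given $X=x$ has density $f_x^{G^*}$, where

$$f_x^G(y):=\int\frac1\sigma\,\phi\Big(\frac{y-x^\top\beta}{\sigma}\Big)\,dG(\beta).\tag{1}$$

Such models go back to Quandt (1958) and, under the name random coefficient regression, to Hildreth and Houck (1968).

We observe independent pairs $(x_i,y_i)$, $1\le i\le n$, from this model, with $n\ge3$. Let $\mu_i$ be the law of $x_i$, and call $\mu:=n^{-1}\sum_i\mu_i$ the *design*. Our loss is

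$$\mathfrak H^2(f^G,f^{G^*}):=\iint\Big(\sqrt{f_x^G(y)}-\sqrt{f_x^{G^*}(y)}\Big)^2dy\,d\mu(x).\tag{2}$$

This is the fixed design loss when the $\mu_i$ are point masses, and the random design loss when they are equal. For a closed set $K\subseteq\mathbb R^p$, the NPMLE (Kiefer and Wolfowitz, 1956) is

$$\hat G\in\operatorname{argmax}\Big\{\sum_{i=1}^n\log f^G_{x_i}(y_i):G(K)=1\Big\}.\tag{3}$$

The main result of Jiang and Guntuboyina (2021, Theorems 3 and 4) bounds its risk by $O((\log n)^{p+1}/n)$ when the covariates are bounded and $K$ is a ball carrying $G^*$. They note that their theory covers neither noncompact $K$ nor unbounded $G^*$. It therefore misses the tuning-free choice $K=\mathbb R^p$, as well as Gaussian random coefficients and finite mixtures with unequal variances.

More is known for Gaussian location mixtures in $\mathbb R^d$. Zhang (2009) and Saha and Guntuboyina (2020) treat the unconstrained NPMLE under tail conditions. For sub-Gaussian mixing distributions, Wang and Li (2026) show that it attains the lower bound $(\log n)^d/n$ of Kim and Guntuboyina (2022); they credit the case $d=1$ to Hundrieser and Manole. Chen and Wu (2026) determine the minimax rate for compact support when $d=1$. In the location model, the atoms of the NPMLE lie in the convex hull of the data. In regression, a coefficient vector of enormous norm can still pass through data points, and no such localization is available.

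Among regression models, Li, Zhang and Bing (2026) allow unbounded $G^*$ in logistic mixtures by maximizing over a ball whose radius is tuned to the tail. Holzmann and Meister (2020) and Gaillac and Gautier (2022) study a different target, the density of $G^*$. We know of no published rate for (3) with $K=\mathbb R^p$.

We prove a bound for (3) that assumes only $G^*(K)=1$ (Theorem 2). The mixing distribution enters through the tail of the signal $x^\top\beta$. The design enters also through its number of *scales*, which is one for a bounded, well-conditioned design and never more than $\lceil\log n\rceil$ (Theorem 1). The bound yields exact minimax rates over several tail classes (Corollary 1 and Theorem 3), and the estimator attains them without knowing the class.

The proof does not try to locate the atoms of $\hat G$. Instead it shows that a measure close to $G^*$ in Hellinger distance can put only limited mass on large coefficients, where size is measured separately on each scale of the design.

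Section 2 discusses existence and defines scales. Section 3 states the accuracy results, and Section 4 contains all proofs.

## 2 Existence and Design Scales

### 2.1 Existence

Jiang and Guntuboyina (2021, Theorem 1) show that (3) has a solution when $K$ is compact or equal to $\mathbb R^p$. We need only that $\hat G$ is a probability measure with

$$\sup_{\beta\in K}\sum_{i=1}^n\frac{f^{\delta_\beta}_{x_i}(y_i)}{f^{\hat G}_{x_i}(y_i)}\le n+1.\tag{4}$$

Every solution of (3) satisfies (4) with $n$ on the right, as one sees by differentiating the log-likelihood toward $\delta_\beta$. Condition (4) also covers conditional gradient iterates whose duality gap for the log-likelihood is at most one.

### 2.2 Scales of a Design

**Definition.** Let $A\ge1$, and let $\Lambda$ be an integer with $1\le\Lambda\le\lceil\log n\rceil$. The design has *$\Lambda$ scales with constant $A$* if there are disjoint bounded Borel sets $\mathcal X_1,\dots,\mathcal X_\Lambda$, possibly empty, of total $\mu$-measure at least $1-A/n$, such that the seminorms $\|\beta\|_{(k)}:=\sup_{x\in\mathcal X_k}|x^\top\beta|$ satisfy

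$$\sum_{k=1}^\Lambda\mu(\mathcal X_k)\,\mathbb 1\{\|\beta\|_{(k)}>A\}\le A\,\mu\{x:|x^\top\beta|>1\}\qquad\text{for all }\beta\in\mathbb R^p.\tag{5}$$

In words, a linear function that is large somewhere on a block must exceed one on a comparable share of the design. The property is unchanged by invertible linear maps of the covariates.

**Theorem 1.**

1. *Every design has $\lceil\log n\rceil$ scales with constant $5p$.*
2. *If $\|x\|\le B$ $\mu$-almost surely and $\int xx^\top d\mu\succeq\kappa B^2I$, where $B,\kappa>0$, then the design has one scale with constant $2/\kappa$.*

Applying the second part within the span of the support shows that any fixed $\mu$ of bounded support has one scale, with $A$ independent of $n$. Applying it on dyadic annuli and summing shows that a centered Gaussian design has $O(\log\log n)$ scales, with $A$ depending only on $p$.

## 3 Theoretical Accuracy Results

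Define the tail of the signal-to-noise ratio by

$$\bar F(t):=(\mu\otimes G^*)\{(x,\beta):|x^\top\beta|>\sigma t\},$$

and define the increasing function

$$\Psi(z):=\begin{cases}\sqrt{z\log(e/z)},&0<z\le1,\\ \{\log(ez)\}^{p/2},&z\ge1.\end{cases}$$

**Theorem 2 (Conditional density estimation accuracy without compactness).** *Let $G^*$ be any probability measure with $G^*(K)=1$, where $K=\mathbb R^p$ is allowed. Suppose the design has $\Lambda$ scales with constant $A$, and put*

$$m:=n/\Lambda,\qquad M_j:=2^j\sqrt{\log n},\qquad w_0:=1,\qquad w_j:=\bar F(M_{j-1})\quad(j\ge1).$$

*Let $j_*$ be the first $j\ge0$ with $m\bar F(M_j)\le M_j\log(eM_j)$. Write $M_*:=M_{j_*}$ and*

$$\epsilon_n^2:=\frac1m\Big\{M_*\log(eM_*)+\sum_{j=0}^{j_*}D_j\Big\},\qquad D_j:=M_j^p\,\Psi\Big(\frac{mw_j}{M_j^{2p-1}}\Big).\tag{6}$$

*There is a constant $C$, depending only on $p$ and $A$, such that every estimator $\hat G$ satisfying (4) obeys*

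$$\mathbb P\big\{\mathfrak H(f^{\hat G},f^{G^*})\ge t\epsilon_n\sqrt C\big\}\le\exp(-nt^2\epsilon_n^2)\qquad\text{for all }t\ge1,\tag{7}$$

*and*

$$\mathbb E\,\mathfrak H^2(f^{\hat G},f^{G^*})\le C\epsilon_n^2.\tag{8}$$

By Theorem 1 we may always take $\Lambda=\lceil\log n\rceil$, and then $C$ depends on $p$ alone. The term $D_j$ counts the effective parameters contributed by signals of size about $M_j$. The next result evaluates (6).

**Corollary 1.** *In the setting of Theorem 2 the following hold, with constants that may also depend on $s>0$, $\alpha$ and $q$.*

*(a) If $\mu$, $G^*$ and $\sigma$ do not vary with $n$, then $\epsilon_n\to0$.*

*(b) If $\bar F(t)\le2\exp\{-(t/s)^\alpha\}$ for all $t>0$, where $0<\alpha\le2$, then*

$$\epsilon_n^2\le C\,\Lambda(\log n)^{p/2+p/\alpha}/n.\tag{9}$$

*(c) If $p\ge2$ and $\bar F(t)\le(s/t)^q$ for all $t>0$, then*

$$\epsilon_n^2\le C\begin{cases}(\Lambda/n)^{(p+q-1)/(2p+q-1)},&q>1,\\ (\Lambda/n)^{1/2}(\log n)^{3/2},&q=1,\\ (\Lambda\log n/n)^{q/(q+1)},&0<q<1.\end{cases}\tag{10}$$

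Under the assumptions of Jiang and Guntuboyina (2021) the signal is bounded, so (b) applies with $\alpha=2$. Their rate $(\log n)^{p+1}/n$ thus holds for $K=\mathbb R^p$, uniformly over fixed designs. For well-conditioned fixed designs, and for each bounded random design, it improves to $(\log n)^p/n$.

Part (b) also covers their heteroscedastic example, in which the intercept is a Gaussian mixture. With $\alpha=1$, it covers Gaussian covariates combined with Gaussian coefficients.

The rates in (c) change form at $q=1$. For $q>1$ the risk comes from signals of size $m^{1/(2p+q-1)}$, whereas for $q<1$ it comes from signals near the cutoff $M_*$. The next theorem shows that this transition is intrinsic, and so is the dependence on $\Lambda$.

**Theorem 3 (Minimax lower bounds).** *There is a constant $A$ depending only on $p$ for which the following hold for all large $n$. The infima are over all estimators, including those that know the design, and $c>0$ depends only on $p$ and the tail parameters.*

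*(a) Let $0<\alpha\le2$. For some random design having one scale with constant $A$,*

$$\inf_{\hat f}\sup_{G^*}\mathbb E\,\mathfrak H^2(\hat f,f^{G^*})\ge c\,(\log n)^{p/2+p/\alpha}/n,$$

*where $G^*$ ranges over the class in Corollary 1(b).*

*(b) Let $p\ge2$ and $q\ne1$. For every $1\le\Lambda\le\lceil\log n\rceil$ there is a random design having $\Lambda$ scales with constant $A$ such that the minimax risk over the class in Corollary 1(c) is at least $c$ times the rate in (10).*

We do not claim sharpness at $q=1$, for tails lighter than Gaussian, or for the factor $\Lambda$ in (9).

The proof of Theorem 2 starts from the basic inequality for convex models of Pfanzagl (1988) and van de Geer (2000). A covering argument then reduces the problem to sets of measures that share finitely many moments. This argument is related to the volumetric covers of Compton et al. (2026). The sets are controlled by Theorem 4 in Section 4.5, a refinement of the local moment matching used by Zhang (2009) and Saha and Guntuboyina (2020).

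## 4 Proofs

Dividing $y$ and $\beta$ by $\sigma$, we assume $\sigma=1$. Write $Z_i=(x_i,y_i)$, $f^G(x,y)=f^G_x(y)$ and $f^*=f^{G^*}$. Constants $C,c>0$ may change between lines. They depend only on $p$ and $A$, and in Sections 4.3 and 4.4 on the tail parameters.

We often use $\mathbb P\{|N(0,1)|>t\}\le e^{-t^2/2}$. Suprema over measures can be restricted to countable sets, because $G\mapsto f^G(z)$ is weakly continuous. The variables $\rho_1,\dots,\rho_n$ are independent uniform signs, independent of the data.

### 4.1 Proof of Theorem 1

The argument uses a basis of maximal volume, as in Auerbach's lemma. For $1\le k\le\Lambda=\lceil\log n\rceil$, put

$$K_k:=\{\beta:\mu(|x^\top\beta|>1)\le e^{-k}\},\qquad E_k:=\{x:|x^\top\beta|\le p\text{ for all }\beta\in K_k\}.$$

The set $K_k$ is closed by Fatou's lemma, and it contains a neighborhood of the origin. Hence the $E_k$ are compact, and they increase with $k$.

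For $R>0$, choose $\beta_1,\dots,\beta_p$ in $K_k\cap\{\|\beta\|\le R\}$ with largest absolute determinant. By Cramer's rule, every point of this set is a combination of the $\beta_l$ with coefficients in $[-1,1]$. Outside a set of $\mu$-measure at most $pe^{-k}$ we have $\max_l|x^\top\beta_l|\le1$. Letting $R\to\infty$ gives $\mu(E_k^c)\le pe^{-k}$.

Set $E_0=\emptyset$ and $\mathcal X_k=E_k\setminus E_{k-1}$. These sets miss mass at most $p/n$, and $\mu(\mathcal X_k)\le pe^{1-k}$. If $\|\beta\|_{(k)}>p$, then $\beta\notin K_k$, that is, $e^{-k}<\mu(|x^\top\beta|>1)$. Summing a geometric series proves (5), since $e/(1-e^{-1})<5$.

For the second part, take $\mathcal X_1=\{\|x\|\le B\}$ and suppose $B\|\beta\|>2/\kappa$. The variable $(x^\top\beta)^2/(B\|\beta\|)^2$ lies in $[0,1]$ and has mean at least $\kappa$. It is therefore at least $\kappa/2$ with probability at least $\kappa/2$, and on that event $|x^\top\beta|>1$. ∎

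### 4.2 Proof of Theorem 2

Let $h(G):=\mathfrak H(f^G,f^*)$, and let $\mathcal B(r)$ be the set of all probability measures on $\mathbb R^p$ with $h(G)\le r$. It is convex, because $\mathfrak H^2$ is convex in each argument. Put

$$\psi_G:=\frac{f^G-f^*}{f^G+f^*},\qquad S(G):=\sum_i\psi_G(Z_i),\qquad\bar S(G):=\mathbb E S(G).$$

The function $S$ is concave, and $S(G^*)=0$. A direct computation gives $\bar S(G)=-\frac n2\iint(f^G-f^*)^2/(f^G+f^*)\,dy\,d\mu$. The integral lies between $h^2(G)$ and $2h^2(G)$, so

$$-nh^2(G)\le\bar S(G)\le-\tfrac12nh^2(G),\qquad\sum_i\mathbb E\psi_G^2(Z_i)\le2nh^2(G).\tag{11}$$

Integrating (4) against $G^*$ gives $\sum_if^*(Z_i)/f^{\hat G}(Z_i)\le n+1$. Since $(1-v)/(1+v)\ge(1-v)/2$ for $v\ge0$, we obtain

$$S(\hat G)\ge-1/2.\tag{12}$$

We need two lemmas. The first begins with the averaging argument of Stein (1956).

**Lemma 1.** *Every nonempty bounded convex set $\mathcal C\subset\mathbb R^d$ has a subset $\mathcal N$ of size at most $e^{7d}$ with the following property. For each $t\in\mathcal C$ there is $t'\in\operatorname{conv}\mathcal N$ such that $\frac{63}{64}t+\frac1{64}t'\in\mathcal N$.*

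*Proof of Lemma 1.* A singleton is trivial. Otherwise, passing to the affine hull, assume $\mathcal C$ has interior. The function $t\mapsto\operatorname{vol}(\mathcal C\cap(2t-\mathcal C))$ vanishes off $\mathcal C$ and has integral $2^{-d}\operatorname{vol}(\mathcal C)^2$. It is therefore at least $2^{-d}\operatorname{vol}(\mathcal C)$ at some $t_0$.

Let $V$ be half the closure of $(\mathcal C-t_0)\cap(t_0-\mathcal C)$. This is a symmetric convex body with $t_0+V\subseteq\mathcal C$ and $\operatorname{vol}V\ge4^{-d}\operatorname{vol}\mathcal C$. We measure distances in the norm with unit ball $V$.

Let $\mathcal N_1\subset V$ be a $\frac12$-net of size at most $5^d$. Comparing support functions in $V\subseteq\mathcal N_1+V/2$ gives $V/2\subseteq\operatorname{conv}\mathcal N_1$.

Let $\mathcal N_2$ be a maximal subset of $\frac{63}{64}\mathcal C+\frac1{64}t_0$ with pairwise distances above $1/128$. The translates of $V/256$ centered at its points are disjoint subsets of $\mathcal C$, so $|\mathcal N_2|\le1024^d$. By maximality, each $t\in\mathcal C$ has some $v\in V/2$ with $\frac{63}{64}t+\frac1{64}(t_0+v)\in\mathcal N_2$. Take $\mathcal N=(t_0+\mathcal N_1)\cup\mathcal N_2$. ∎

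**Lemma 2.** *Let $d\ge1$. Consider at most $e^d$ convex sets $\mathcal P$, each with an affine map $z\mapsto G_z\in\mathcal B(r)$ and a bounded affine map $T:\mathcal P\to\mathbb R^d$. Suppose every member of $\mathcal B(r)$ equals some $G_z$, and every nonempty fiber $\mathcal A=\{G_z:z\in\mathcal P,\ Tz=t\}$ satisfies*

$$\mathcal R(\mathcal A):=\mathbb E\sup_{G\in\mathcal A}\sum_i\rho_i\psi_G(Z_i)\le nr^2/32.\tag{13}$$

*If $nr^2\ge Cd$, then $\mathbb P\{h(\hat G)\ge r\}\le e^{-cnr^2}$. Here $C$ and $c$ are universal.*

*Proof of Lemma 2.* We use Klein and Rio (2005, Theorem 1.1). Let $W$ be the supremum of countably many sums $\sum_ig_i(Z_i)$, each of variance at most $v$, with centered terms bounded by 2. Then

$$\mathbb P\{W\ge\mathbb EW+t\}\le\exp\{-t^2/(2v+8\mathbb EW+6t)\}.$$

For each $\mathcal P$, apply Lemma 1 to $T(\mathcal P)$. For each $t\in\mathcal N$, let $\mathcal A_t$ be the fiber over $t$ and fix $z_t$ with $Tz_t=t$. By symmetrization and (13), $\mathbb E\sup_{\mathcal A_t}(S-\bar S)\le nr^2/16$. The inequality above, (11) and a union bound show that, with probability at least $1-2e^{8d-cnr^2}$,

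$$\sup_{G\in\mathcal A_t}\{S(G)-\bar S(G)\}\le nr^2/8\quad\text{and}\quad S(G_{z_t})\ge-2nr^2\tag{14}$$

for all $\mathcal P$ and $t\in\mathcal N$.

Suppose (14) holds and $h(\hat G)\ge r$. The segment from $G^*$ to $\hat G$ contains a measure $G_z$ with $h(G_z)=r$. By (12) and concavity, $S(G_z)\ge-1/2$.

Lemma 1 provides a convex combination $z'$ of the $z_t$ such that $G:=\frac{63}{64}G_z+\frac1{64}G_{z'}$ lies in some $\mathcal A_t$. Concavity gives $S(G)\ge-\frac12-nr^2/32$. Convexity of $\mathfrak H^2$ gives $\mathfrak H^2(f^G,f^{G_z})\le(2r)^2/64$, so $h(G)\ge3r/4$ and $\bar S(G)\le-9nr^2/32$. Thus $S(G)-\bar S(G)\ge nr^2/4-1/2$, which contradicts (14) when $nr^2>4$. ∎

*Proof of Theorem 2.* Let $r^2=u\epsilon_n^2$, where $u$ exceeds a large constant. We verify the hypotheses of Lemma 2. The definition of $j_*$ gives $mw_j\ge1$ and hence $D_j\ge1$ for $j\le j_*$. It also gives

$$\epsilon_n^2\ge\max\{1/n,\bar F(M_*)\}.\tag{15}$$

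**Step 1: One copy of $G$ for each scale.** Drop the blocks of measure zero, and let $\pi_k=\mu(\mathcal X_k)$ and $\mathcal X=\bigcup_k\mathcal X_k$. Let $\Theta$ be the set of pairs $\theta=(k,\beta)$, and define

$$|\theta|:=\|\beta\|_{(k)},\qquad\varphi_\theta(x,y):=\mathbb 1\{x\in\mathcal X_k\}\phi(y-x^\top\beta),\qquad d\nu:=\sum_k\pi_k^{-1}\mathbb 1_{\mathcal X_k}\,d\mu\,dy.$$

Note that $\int\varphi_\theta\,d\nu=1$. For a finite measure $H$ on $\Theta$, put $g^H:=\int\varphi_\theta\,dH(\theta)$.

To each $G$ associate $H_G:=\sum_k\pi_k\,\delta_k\otimes G$, so that $g^{H_G}=\pi_kf^G$ on $\mathcal X_k\times\mathbb R$. Write $g^*=g^{H_{G^*}}$. Then

$$\int\big(\sqrt{g^{H_G}}-\sqrt{g^*}\big)^2d\nu\le h^2(G),\qquad\sum_i\mathbb E\,b(Z_i)=n\int b\,g^*d\nu\tag{16}$$

for every $b\ge0$ vanishing off $\mathcal X\times\mathbb R$.

**Step 2: Tails within the Hellinger ball.** Let $G\in\mathcal B(r)$ and $t\ge\sqrt{\log n}$, and write $P_G$ for the law $f^G\,dy\,d\mu$. By (5), the symmetry of the noise, and the inequality $f^G\le2f^*+2(\sqrt{f^G}-\sqrt{f^*})^2$,

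$$\begin{aligned}H_G\{|\theta|>3At\}&\le A\,(\mu\otimes G)\{|x^\top\beta|>3t\}\le2A\,P_G\{|y|>3t\}\\&\le4A\{\bar F(t)+n^{-2}+r^2\}\le8A\{\bar F(t)+r^2\}.\end{aligned}$$

Remove from $H_G$ a part of mass $\min\{8Ar^2,H_G(\Theta)\}$ on which $|\theta|$ is largest, taking a fraction of a level set if necessary. What remains gives mass at most $8A\bar F(t)$ to $\{|\theta|>3At\}$.

Split the remainder at the radii $3AM_j$, $j\le j_*$, and add the part beyond $3AM_*$ to the removed part. With $A_1:=16A$, (15) yields

$$H_G=H_0+\dots+H_{j_*}+H_\infty,\qquad H_j\in\mathcal H(w_j,M_j),\qquad H_\infty(\Theta)\le A_1r^2.\tag{17}$$

Here all measures are nonnegative, and $\mathcal H(w,M)$ denotes the measures on $\{|\theta|\le A_1M\}$ of mass at most $A_1w$.

Theorem 4 splits each $\mathcal H(w_j,M_j)$ into convex pieces with maps $T_j$. For each choice of one piece per $j$, let $\mathcal P$ be the set of tuples $(G,H_0,\dots,H_{j_*},H_\infty)$ that satisfy (17), with $G\in\mathcal B(r)$ and each $H_j$ in its chosen piece. This set is convex. Let $T=(T_jH_j)_{j\le j_*}$.

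By Theorem 4, we may take $d\le C\Lambda\sum_jD_j\le Cnr^2/u$ in Lemma 2. It remains to prove (13).

**Step 3: Linearization.** Put $L_j=(A_1+2)M_j$ and $L_*=L_{j_*}$. Define

$$\eta_j:=\frac{\sqrt u\,D_j}{nL_j},\qquad\eta_\infty:=\frac{\sqrt u\,\log L_*}n,\qquad\eta(y):=\eta_\infty\mathbb 1\{|y|\le L_*\}+\sum_{j\le j_*}\eta_j\mathbb 1\{|y|\le L_j\}.$$

By (6),

$$\int\eta\,d\nu\le\Lambda\int\eta\,dy\le C\sqrt u\,\epsilon_n^2=Cr^2/\sqrt u.\tag{18}$$

Let

$$\Omega:=\{x\in\mathcal X,\ |y|\le L_*,\ g^*\ge\eta\},\qquad\omega:=\mathbb 1_\Omega/g^*,\qquad\xi(\theta):=\sum_i\rho_i\,\omega(Z_i)\varphi_\theta(Z_i).$$

Thus $\omega g^*\le1$, $\omega\eta\le1$ and $\omega\le1/\eta_\infty$. By (15), (16) and (18), the expected number of observations outside $\Omega$ is at most

$$A+n\{\bar F(M_*)+n^{-2}\}+n\int\eta\,d\nu\le Cnr^2/\sqrt u.$$

On $\Omega$, the function $\psi_G$ is the image of $\omega g^{H_G}$ under the 2-Lipschitz map $v\mapsto(v-1)/(v+1)$, $v\ge0$. Fix a fiber $\mathcal A$ and $G'\in\mathcal A$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and $\mathbb E\xi=0$ give

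$$\mathcal R(\mathcal A)\le\frac{Cnr^2}{\sqrt u}+C\,\mathbb E\sup_{G\in\mathcal A}\int\xi\,d(H_G-H_{G'}).\tag{19}$$

We decompose $H_G$ and $H_{G'}$ by (17), using tuples from the fiber.

**Step 4: The bounded parts.** Apply Theorem 4 to the $j$-th part with $\lambda=u^{-1/4}\eta_j$, and sum over $j$. This gives

$$\sum_{j\le j_*}\int\xi\,d(H_j-H_j')\le\sum_jU_j+Cu^{-1/4}n\int\eta\,\omega\,(g^{H_G}+g^{H_{G'}})\,d\nu,$$

where $\sum_j\mathbb EU_j\le C\sum_j(1+\Lambda D_j)\le Cnr^2/u$. By (16) and (18),

$$\int\eta\,\omega\,g^{H_G}d\nu\le2\int\eta\,d\nu+2r^2\le Cr^2,$$

and likewise for $G'$. The bounded parts therefore contribute at most $Cu^{-1/4}nr^2$ to (19).

**Step 5: The unbounded part.** Its contribution is at most $Cr^2\Xi$, where $\Xi:=\mathbb E\sup_{\theta\in\Theta}|\xi(\theta)|$. This is finite because $\omega$ is bounded.

The density $\phi$ is a difference of two bounded monotone functions. Composing either one with the functions $y-x^\top\beta$ gives a VC-subgraph class. Hence, for every finite measure $Q$ of mass $|Q|$ and every $0<\delta<1$, the class $\{\varphi_\theta\}$ has an $L_1(Q)$-net of radius $\delta|Q|$ and size at most $\Lambda(C/\delta)^C$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7).

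Take $Q=\sum_i\omega(Z_i)\delta_{Z_i}$ and $\delta=1/(u\Lambda L_*)$. Then $\mathbb E|Q|\le2n\Lambda L_*$. Since $\Lambda\le L_*^2$, the logarithm of the size of the net is at most $C\log(uL_*)$. The sub-Gaussian maximal inequality, applied conditionally on the data, gives

$$\Xi\le\frac{2n}u+C\Big\{\frac{\log(uL_*)}{\eta_\infty}\,\mathbb E\sup_\theta\sum_i\omega(Z_i)\varphi_\theta(Z_i)\Big\}^{1/2}.$$

Here we used $\omega^2\varphi_\theta^2\le\omega\varphi_\theta/\eta_\infty$. Each sum on the right has mean at most $n$, so symmetrization bounds the expected supremum by $n+2\Xi$. Also $\log(uL_*)/\eta_\infty\le Cnu^{-1/4}$. Therefore $\Xi\le Cu^{-1/8}(n+\Xi)$, and so $\Xi\le Cu^{-1/8}n$ for large $u$.

Steps 3–5 give $\mathcal R(\mathcal A)\le Cu^{-1/8}nr^2$, which implies (13) for large $u$. By Lemma 2, $\mathbb P\{h(\hat G)\ge r\}\le e^{-cnr^2}$ for all $r^2\ge C\epsilon_n^2$. Enlarging $C$ gives (7). Integrating (7) and using $n\epsilon_n^2\ge1$ gives (8). ∎

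### 4.3 Proof of Corollary 1

(a) We have $\Psi(z)\le C\sqrt{z\log(e+1/z)}$ and $1\le mw_j\le m$, so $D_j\le C\sqrt{mM_j\log(eM_j)}$. Thus $\epsilon_n^2\le\delta+C\sqrt\delta$, where $\delta=M_*\log(eM_*)/m$. Either $M_*=\sqrt{\log n}$, or the minimality of $j_*$ gives $\delta\le C\bar F(\sqrt{\log n})$. In both cases $\delta\to0$.

(b) Here $M_*\le C(\log n)^{1/\alpha}$ and $D_j\le M_j^p\Psi(n)\le CM_j^p(\log n)^{p/2}$. Summing over $j$ gives (9), and the term $M_*\log(eM_*)$ is of smaller order.

(c) Put $M'=m^{1/(2p+q-1)}$ and $M''=(m/\log n)^{1/(q+1)}$. The tail bound gives $M_*\le CM''$. Since $\Psi$ is increasing,

$$D_j\le M_j^p\,\Psi\big(C(M'/M_j)^{2p+q-1}\big).$$

The terms with $M_j\le M'$ sum to at most $C(M')^p$. Each remaining term is at most

$$C\{mM_j^{1-q}\log(eM_j/M')\}^{1/2}.$$

These terms sum to at most $C(M')^p$ if $q>1$, to $C\sqrt m(\log n)^{3/2}$ if $q=1$, and to $CM''\log n$ if $q<1$. Also $M_*\log(eM_*)\le CM''\log n$.

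Finally, $p/(2p+q-1)-1/(q+1)$ has the sign of $(p-1)(q-1)$. So $(M')^p$ dominates when $q>1$, and $M''\log n$ dominates when $q<1$. Dividing by $m$ gives (10). ∎

### 4.4 Proof of Theorem 3

Let $\mu_\circ$ be uniform on the cap $\mathcal U=\{v:\|v\|=1,\ \|v-e_1\|\le1/2\}$, which is a single point if $p=1$. It satisfies the second part of Theorem 1 with $\kappa$ depending only on $p$.

For large $M$ and $\tau\ge1$, let $\mathcal L$ be the set of points of $\tau^{-1}\mathbb Z^p$ within distance $M/8$ of $Me_1$. Let $J=|\mathcal L|\asymp(M\tau)^p$, and let $P_\circ$ be uniform on $\mathcal L$. Then

$$3M/4\le v^\top b\le9M/8\qquad(v\in\mathcal U,\ b\in\mathcal L).\tag{20}$$

Below, norms of functions refer to $\mu_\circ\otimes dy$, and (1) is extended linearly to signed measures.

**Lemma 3.** *Every signed measure $\Delta$ on $\mathcal L$ satisfies $\|f^\Delta\|_2^2\ge ce^{-C\tau^2}\sum_b\Delta\{b\}^2$. If $\tau=1$, then $f_v^{P_\circ}\le C/M$ for $v\in\mathcal U$.*

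*Proof of Lemma 3.* Let $\hat\Delta(z)=\sum_b\Delta\{b\}e^{iz^\top b}$. By Plancherel's theorem and polar coordinates,

$$\|f^\Delta\|_2^2\ge c\int_{\{tv:\,t>0,\,v\in\mathcal U\}}|\hat\Delta(z)|^2e^{-\|z\|^2}\|z\|^{1-p}dz.$$

The cone contains an axis-parallel cube of side $2\pi\tau$ within distance $C\tau$ of the origin. The integral of $|\hat\Delta|^2$ over that cube is $(2\pi\tau)^p\sum_b\Delta\{b\}^2$, which proves the first claim.

If $\tau=1$, then $\mathcal L$ lies on at most $CM^{p-1}$ lines parallel to $e_1$. Each line contributes at most $C$ to $\sum_b\phi(y-v^\top b)$, because $v_1\ge7/8$. ∎

**Lemma 4.** *Consider a random design. Let $G_\gamma$, $\gamma\in[-a,a]^d$, be probability measures that are affine in $\gamma$ and satisfy $\frac12G_0\le G_\gamma\le\frac32G_0$. Suppose*

$$\gamma^\top Q\gamma:=\iint\frac{(f^{G_\gamma}-f^{G_0})^2}{f^{G_0}}\,dy\,d\mu\ge\lambda\|\gamma\|^2.$$

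*Then the minimax risk over this family is at least $cd/(n+\lambda^{-1}a^{-2})$.*

*Proof of Lemma 4.* Replacing an estimator by a nearest member $f^{G_{\hat\gamma}}$ of the family multiplies its loss by at most four. The loss of $f^{G_{\hat\gamma}}$ is at least $(\hat\gamma-\gamma)^\top Q(\hat\gamma-\gamma)/6$. The Fisher information of one observation is at most $2Q$.

Give the coordinates of $\gamma$ independent priors with density $a^{-1}\cos^2(\pi t/(2a))$, whose Fisher information is $\pi^2/a^2$. The matrix van Trees inequality (Van Trees, 1968) gives

$$\mathbb E(\hat\gamma-\gamma)(\hat\gamma-\gamma)^\top\succeq(2nQ+\pi^2a^{-2}I)^{-1}.$$

Multiply by $Q$, take traces, and use $Q\succeq\lambda I$. ∎

To apply Lemma 4, fix $\lfloor J/2\rfloor$ disjoint pairs $(b_l,b_l')$ in $\mathcal L$ and set

$$P_\gamma:=P_\circ+\sum_l\gamma_l(\delta_{b_l}-\delta_{b_l'}),\qquad|\gamma_l|\le a:=1/(2J).$$

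*Proof of Theorem 3(a).* Take $\mu=\mu_\circ$, $M=\frac s2(\frac14\log n)^{1/\alpha}$, $\tau=c_0\sqrt{\log n}$ and $w=n^{-1/4}$. The measures $G_\gamma=(1-w)\delta_0+wP_\gamma$ have $\bar F(t)\le w\mathbb 1\{t\le2M\}$, so they belong to the class.

Since $f^{G_0}\le1$, Lemma 3 allows $\lambda=n^{-3/4}$ when $c_0$ is small and $n$ is large. Lemma 4 then gives the lower bound $cJ/(n+J^2n^{3/4})\ge cJ/n$. Finally, $J\asymp(\log n)^{p/2+p/\alpha}$. ∎

*Proof of Theorem 3(b).* Take $\tau=1$ and $m=n/\Lambda$. Let $M=m^{1/(2p+q-1)}$ if $q>1$, and $M=(m/\log n)^{1/(q+1)}$ if $q<1$.

Replacing $\Lambda$ by $\min\{\Lambda,\lfloor c\log n\rfloor\}$ changes the claimed rate by a constant factor, and empty blocks are allowed. We may therefore assume $4^\Lambda\le M$.

**The construction.** Let $\mu$ give mass $\pi_k\propto4^{-qk}$ to the uniform law on $4^k\mathcal U$, for $0\le k<\Lambda$. By the second part of Theorem 1, applied on each block, this design has $\Lambda$ scales with a constant depending only on $p$.

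Put $w=c_0M^{-q}$ and $a_k=w4^{qk}/\Lambda$, where $c_0\le1$ is small. Then $\sum_ka_k\le1$ and $\pi_ka_k\asymp w/\Lambda$. Given probability measures $P^0,\dots,P^{\Lambda-1}$ on $\mathcal L$, let

$$G=\Big(1-\sum_ka_k\Big)\delta_0+\sum_ka_k\sum_{b\in\mathcal L}P^k\{b\}\,\delta_{4^{-k}b}.\tag{21}$$

Write $G_\circ$ for the choice $P^k\equiv P_\circ$.

Block $l$ of the design and component $k$ of $G$ produce signals of size at most $2M4^{l-k}$. They occur together with probability

$$\pi_la_k\le w4^{-q(l-k)}/\Lambda.\tag{22}$$

Summing over $l$ and then over $k$ gives $\bar F(t)\le Cc_0t^{-q}$. So $G$ belongs to the class when $c_0$ is small.

The components are separated in the sample space. Let $x\in4^k\mathcal U$ and $I=[M/2,2M]$. By (20), the signals of component $k$ are at distance at least $M/5$ from $I^c$, and all other signals are at distance at least $M/5$ from $I$. The Gaussian mass crossing these gaps is at most $\delta:=e^{-M^2/50}$, which is smaller than every power of $1/n$.

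**The case $q>1$.** Take $P^k=P_{\gamma^k}$ and $\gamma=(\gamma^k)_k$. On $4^k\mathcal U\times I$, Lemma 3 gives $f^{G_\circ}\le Ca_k/M$. Restrict the integral defining $Q$ to these sets and use Lemma 3 again:

$$\gamma^\top Q\gamma\ge\sum_k\frac{c\pi_kM}{a_k}\Big(ca_k^2\|\gamma^k\|^2-C\delta\|\gamma\|_1^2\Big)\ge\frac{cwM}\Lambda\|\gamma\|^2.$$

The last step uses $\|\gamma\|_1^2\le\Lambda J\|\gamma\|^2$. In Lemma 4 we now have $d\asymp\Lambda M^p$ and $\lambda^{-1}a^{-2}\le C\Lambda M^{2p+q-1}=Cn$. The minimax risk is thus at least $cM^p/m$, as claimed.

**The case $q<1$.** Let $P$ be the empirical measure of $N=\lceil M\rceil$ independent draws from $P_\circ$. We first record two moment bounds.

Since $\phi\le1$,

$$\mathbb E(f^P)^3\le(f^{P_\circ})^3+3(f^{P_\circ})^2/N+f^{P_\circ}/N^2.$$

Hence $\mathbb E\|f^P\|_3^3\le C/M^2$ by Lemma 3.

For integers $j\ge-\Lambda$, let $\mathrm{KL}_j(P)$ be the Kullback–Leibler divergence of $f_x^P$ from $f_x^{P_\circ}$, averaged over $x$ uniform on $4^j\mathcal U$. For each such $x$, the expected $\chi^2$-divergence is at most

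$$N^{-1}\int\max_{b\in\mathcal L}\phi(y-x^\top b)\,dy\le C4^j,$$

because $M4^j\ge1$. Jensen's inequality gives $\mathbb E\,\mathrm{KL}_j(P)\le\log(1+C4^j)$. As $0<q<1$, it follows that $\mathbb E\sum_j4^{-qj}\mathrm{KL}_j(P)\le C$.

By Markov's inequality, with probability at least $1/2$,

$$\|f^P\|_3^3\le C/M^2\qquad\text{and}\qquad\sum_{j\ge-\Lambda}4^{-qj}\mathrm{KL}_j(P)\le C.\tag{23}$$

Let $\mathcal F$ be a maximal family of realizations that satisfy (23) and, pairwise, $\sum_b(P\{b\}-P'\{b\})^2\ge1/(2N)$. A random $P$ violates this separation from a given $P'$ only if more than half of its draws fall in the support of $P'$. That event has probability at most $2^N(N/J)^{N/2}$. Since $p\ge2$,

$$|\mathcal F|\ge\tfrac12\{J/(4N)\}^{N/2}\ge e^{cM\log M}.$$

For distinct $P,P'\in\mathcal F$, put $g=f^P-f^{P'}$. Lemma 3, (23) and the inequality $\|g\|_2^4\le\|g\|_1\|g\|_3^3$ give $\|g\|_1\ge c$. Hence $\|\sqrt{f^P}-\sqrt{f^{P'}}\|_2\ge c$.

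Greedy selection yields at least $2^{-\Lambda}|\mathcal F|^{\Lambda/2}\ge e^{c\Lambda M\log n}$ tuples in $\mathcal F^\Lambda$, any two of which differ in at least $\Lambda/2$ places. Restricting the loss to the sets $4^k\mathcal U\times I$ shows that the corresponding measures (21) have pairwise squared Hellinger distance at least $cw-C\delta\ge cw/2$.

By convexity of the divergence, (22) and (23), the law of the sample under each of these measures has divergence at most $Cnw=Cc_0\Lambda M\log n$ from its law under $G_\circ$. The constants in this bound and in the packing size do not depend on $c_0$. For small $c_0$, Fano's inequality gives minimax risk at least $cw\asymp(\Lambda\log n/n)^{q/(q+1)}$. ∎

### 4.5 Moment Matching Result: Theorem 4 and its proof

We keep the notation of Section 4.2. Of the weight $\omega$ we use only that it is bounded, vanishes off $\mathcal X\times\mathbb R$, and satisfies $0\le\omega g^*\le1$.

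**Theorem 4.** *Let $M\ge\sqrt{\log n}$ and $1/m\le w\le1$. Put $L=(A_1+2)M$ and $D=M^p\Psi(mw/M^{2p-1})$. Then $\mathcal H(w,M)$ is a union of at most $e^{C\Lambda D}$ convex pieces, each with a bounded affine map $T$ into a space of dimension at most $C\Lambda D$, such that the following holds.*

*If $\lambda>0$ and $\lambda\omega\le1$ on $\{|y|\le L\}$, there is a random variable $U\ge0$ with $\mathbb EU\le C\{1+D^2/(mL\lambda)\}$ such that*

$$\int\xi\,d(H-H')\le U+Cn\lambda\int_{|y|\le L}\omega\,(g^H+g^{H'})\,d\nu\tag{24}$$

*whenever $H$ and $H'$ lie in the same piece and $TH=TH'$.*

The proof matches more moments in cells that carry more mass. This avoids a logarithmic loss when $mw$ is near $M^{2p-1}$.

*Proof of Theorem 4.* **Truncation.** For $|\theta|\le A_1M$, the observations with $|y_i|>L$ contribute at most

$$\sum_i\omega(Z_i)\mathbb 1\{|y_i|>L\}\phi(|y_i|-A_1M)$$

to $|\xi(\theta)|$. By (16), this has mean at most $n\Lambda e^{-2M^2}\le1$. We absorb it into $U$ and assume from now on that $\omega=0$ for $|y|>L$.

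**Coordinates.** For each $k$, choose from the closure of $\mathcal X_k$ a basis $(v_l)$ of its span having maximal volume. Let $\tilde x$ be the coordinate vector of $x\in\mathcal X_k$ in this basis, and let $\tilde\beta=(v_l^\top\beta)_l$. Pad both with zeros to length $p$. Then

$$x^\top\beta=\tilde x^\top\tilde\beta,\qquad\|\tilde x\|_\infty\le1,\qquad\|\tilde\beta\|_\infty\le\|\beta\|_{(k)}.$$

Thus $\xi(k,\beta)=\xi_k(\tilde\beta)$ for the entire function

$$\xi_k(z):=\sum_{i:\,x_i\in\mathcal X_k}\rho_i\,\omega(Z_i)\,\phi(y_i-\tilde x_i^\top z),\qquad z\in\mathbb C^p.$$

**Pieces and moments.** We choose $a\ge1$ and integers $d_0\ge0$ and $N\ge1$ at the end. For each $k$, cover $[-A_1M,A_1M]^p$ by cubes of side $2a$, assigning boundary points to just one cube. Through $\tilde\beta$, this partitions $\{|\theta|\le A_1M\}$ into at most $J:=\Lambda\lceil A_1M/a\rceil^p$ cells $Q$. Let $b_Q$ be the center of the cube of $Q$.

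A piece is specified by the integers $n_Q=\lfloor NH(Q)/(A_1w)\rfloor$. Pieces are convex. Since $\sum_Qn_Q\le N$, their number is at most

$$\binom{J+N}N\le e^{2Nt},\qquad\text{where }t:=\log(e+J/N).$$

Put $d_Q=d_0+\lceil\log_2(1+n_Q)\rceil$. Let $TH$ list the moments $\int_Q(\tilde\beta-b_Q)^{\mathbf i}\,dH$ for all cells $Q$ and all $\mathbf i\in\{0,\dots,d_Q-1\}^p$. Its dimension is $\sum_Qd_Q^p\le C(Jd_0^p+N)$.

For a cell $Q$ in block $k$, let $X_Q$ be the average of $|\xi_k(b_Q+\zeta)|$ over the torus $|\zeta_1|=\dots=|\zeta_p|=2a$. By Cauchy's formula, the Taylor coefficient of $\xi_k$ at $b_Q$ with index $\mathbf i$ has modulus at most $X_Q(2a)^{-|\mathbf i|}$. On $Q$, the Taylor terms not matched by $T$ therefore sum to at most $p2^{p-d_Q}X_Q$.

For $H$ and $H'$ as in (24), it follows that

$$\int\xi\,d(H-H')\le C2^{-d_0}\sum_Q\alpha_QX_Q,\qquad\alpha_Q:=\frac{(H+H')(Q)}{1+n_Q}.\tag{25}$$

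Here $\sum_Q\alpha_Q\le2A_1w$ and $\alpha_Q\le2A_1w/N$.

**Bounding $X_Q$.** For real $z$ and complex $\delta$, the inequality $(z-\operatorname{Re}\delta)^2\ge z^2/2-(\operatorname{Re}\delta)^2$ gives $|\phi(z-\delta)|^2\le e^{|\delta|^2}\phi(z)$. Put $\Gamma=e^{5p^2a^2}$. For $\zeta$ on the torus and any $b$ in the cube of $Q$, we get

$$|\phi(y-\tilde x^\top(b_Q+\zeta))|^2\le\Gamma^2\phi(y-\tilde x^\top b).$$

The real and imaginary parts of $\xi_k(b_Q+\zeta)/\Gamma$ are therefore sums of independent centered terms bounded by $1/\lambda$. By (16) and $\omega g^*\le1$, each part has variance at most

$$V_Q:=\inf_b\ n\int_{\mathcal X_k\times\mathbb R}\omega\,\phi(y-\tilde x^\top b)\,d\nu,$$

where the infimum is over that cube. In particular,

$$\sum_Q\alpha_QV_Q\le n\int\omega\,(g^H+g^{H'})\,d\nu.\tag{26}$$

Now use $e^v\le1+v+v^2$ for $|v|\le1$, then $|z|\le2\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}$, and then Jensen's inequality over the torus. We obtain

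$$\mathbb Ee^{Y_Q}\le4,\qquad Y_Q:=\frac{\lambda X_Q}{2\Gamma}-\lambda^2V_Q.$$

Since $Y_Q\le t+e^{Y_Q-t}$,

$$\sum_Q\alpha_QY_Q\le W:=2A_1w\Big(t+\frac1N\sum_Qe^{Y_Q-t}\Big),\qquad\mathbb EW\le Cwt.\tag{27}$$

The variable $W$ does not depend on $H$ or $H'$.

Put $\gamma=2^{-d_0}\Gamma$. Substitute $X_Q=2\Gamma(\lambda V_Q+Y_Q/\lambda)$ into (25), and apply (26) and (27). The theorem follows, with $U$ equal to $C\gamma W/\lambda$ plus the truncation term, provided that

$$\gamma\le C,\qquad\gamma\,mwLt\le CD^2,\qquad Jd_0^p+Nt\le C\Lambda D.\tag{28}$$

**Choice of parameters.** Let $\ell=1+|\log(mw/M^{2p-1})|$.

Suppose first that $mw\ge M^{2p-1}$. Then $D=M^p\ell^{p/2}$ and $\ell\le1+\log n\le2M^2$. Take $a=\sqrt\ell$, $N=J$ and $d_0=\lceil C_0\ell\rceil$, with $C_0$ so large that $\gamma\le e^{-\ell}$. Then $t\le2$, $J\le C\Lambda(M/\sqrt\ell)^p$ and $\gamma\,mwL\le CM^{2p}$. This gives (28).

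Suppose next that $mw<M^{2p-1}$. Then $D=\sqrt{mwM\ell}$, and $mw\ge1$ implies $\ell\le2pM$. Take $a=1$, $d_0=0$ and $N=\Lambda\lceil\sqrt{mwM/\ell}\,\rceil$. Then $\gamma\le C$ and $N\le C\Lambda D/\ell$. Moreover $J/N\le C\sqrt{\ell e^\ell}$, so $t\le C\ell$. Again (28) holds. ∎

## References

Chen, J. and Y. Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* 28, 504–524.

Hildreth, C. and J. P. Houck (1968). Some estimators for a linear model with random coefficients. *Journal of the American Statistical Association* 63, 584–595.

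Holzmann, H. and A. Meister (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* 26, 2790–2814.

Jiang, H. and A. Guntuboyina (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Kiefer, J. and J. Wolfowitz (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *The Annals of Mathematical Statistics* 27, 887–906.

Kim, A. K. H. and A. Guntuboyina (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics* 16, 1461–1484.

Klein, T. and E. Rio (2005). Concentration around the mean for maxima of empirical processes. *The Annals of Probability* 33, 1060–1077.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Li, M., P. Zhang, and X. Bing (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.

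Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. *Journal of Statistical Planning and Inference* 19, 137–158.

Quandt, R. E. (1958). The estimation of the parameters of a linear regression system obeying two separate regimes. *Journal of the American Statistical Association* 53, 873–880.

Saha, S. and A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics* 48, 738–762.

Stein, S. (1956). The symmetry function in a convex body. *Pacific Journal of Mathematics* 6, 145–148.

van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

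Wang, X. and Z. Li (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statistica Sinica* 19, 1297–1318.
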